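\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{Private Distances in Trees by Exchanging Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sealfon proved that if a tree on $V$ vertices has public topology and private edge weights, then all of its distances can be released under $\epsilon$-differential privacy with additive error $O(\log^{2.5}V)/\epsilon$. We give a simpler proof. Place a coin on each vertex, move the coins toward the root, and exchange any two equal coins that meet for one coin of twice the value. The algorithm releases, with Laplace noise, the distance traveled by each coin. Privacy and accuracy both follow from the fact that there are only $\lceil\log_2 V\rceil$ denominations.

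The proof is self-contained, recovers all parts of the theorem, and gives the bound $O(\log^2V)/\epsilon$ with explicit constants. We also give a short proof of Sealfon's $\Omega(V)$ lower bound for releasing a short path.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Differential privacy and private edge weights}

Differential privacy \cite{DMNS06} asks that the output distribution of an algorithm depend only slightly on the data of any one person. Sealfon \cite{Sea16} adapted it to networks whose layout is known but whose edge weights are derived from personal data, such as a road map annotated with travel times. In his model one person can change the vector of weights by at most $1$ in $\ell_1$ norm.

One distance is easy to release in this model. Releasing all distances is harder, even in a tree. If we perturb the edges, then noise accumulates along long paths. If we perturb the distances, then the noise must be large, because one edge affects many of them. What is needed is a collection of paths such that each edge lies on few of them and each distance can be computed from few of them. In this paper we obtain such a collection from the carry rule of binary addition.

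\subsection{Our results}

\paragraph{Approximate all-pairs distances}
We take the main theorem of \cite{Sea16} to be its result for trees (Theorem 4.2 there, with the single-source version in Theorem 4.1). It provides, for every tree on $V$ vertices and every $\epsilon>0$, an $\epsilon$-differentially private algorithm with two guarantees. With probability $1-\gamma$ a given distance has error $O(\log^{1.5}V\cdot\log(1/\gamma))/\epsilon$, and with probability $1-\gamma$ all distances have error $O(\log^{2.5}V\cdot\log(1/\gamma))/\epsilon$.\footnote{As in \cite[Lemma 3.1]{Sea16}, a factor $\log(1/\gamma)$ inside $O(\cdot)$ is to be read as $\log(2/\gamma)$. This matters only for $\gamma$ close to $1$.}

We prove both guarantees in Section \ref{sec:dists}, the second in the stronger form $O(\log V\cdot\log(V/\gamma))/\epsilon$. Our paths are the routes of coins that move toward the root and are exchanged in equal pairs. Coins that cross the same edge have different values, so each edge lies on few paths. A coin doubles in value at each exchange, so each trip to the root consists of few paths. These two observations are the whole combinatorial argument. It uses no separator, recursion or heavy-path decomposition, and it does not assume the result for path graphs.

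\paragraph{Approximate shortest paths}
The principal negative result of \cite{Sea16} is that releasing a path between two given vertices can require error $\Omega(V)$. Its proof passes through group privacy and three lemmas on database reconstruction. In Section \ref{sec:paths} we obtain a slightly better bound on the same graph by applying the definition of privacy once. We do not revisit the algorithms of \cite{Sea16} for bounded-weight graphs or for releasing paths.

\subsection{Previous work on private distances in trees}

\paragraph{Earlier proofs}
On a path graph the problem is to release prefix sums, and it is solved by the binary tree mechanism of Dwork et al.~\cite{DNPR10} and Chan, Shi and Song \cite{CSS10}. For general trees, Sealfon \cite{Sea16} finds a vertex that splits the tree into pieces of about half the size or less, and recurses on the pieces. He bounds the sensitivity level by level, and a separate induction expresses each distance from the root as a sum of $2\log V$ released values. We keep his overall plan, which is to apply the Laplace mechanism to a collection of paths and then use lowest common ancestors. What we replace is the construction of the collection and its analysis.

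Fan and Li \cite{FL22} run the mechanism for path graphs on each path of a heavy-path decomposition. For trees of depth $h$ they obtain error $O(\log^{1.5}h\cdot\log^{1.5}V)/\epsilon$, which is $O(\log^3V)/\epsilon$ in the worst case. The tree shortcuts of Ashvinkumar et al.~\cite{ABD24} are also built in these two stages. Dinitz et al.~\cite{DFL25} extend the recursive approach to graphs with small separators, under approximate differential privacy.

Another possible route is to flatten the tree by the Euler tour technique \cite{TV85}, recording $w(e)$ on the way down an edge and $-w(e)$ on the way up, and then to release prefix sums. This requires both the reduction and an analysis of the binary tree mechanism, and the reduction doubles the sensitivity. The coin argument handles every tree with no more work than the path alone requires.

\paragraph{Sources of the construction}
Combining two objects of equal rank into one of the next rank is the rule behind binary counters and Vuillemin's binomial queues \cite{Vui78}. The closest combinatorial result we know is Farley's theorem \cite{Far80} that a message can be broadcast through any tree in $\lceil\log_2V\rceil$ rounds, with the calls in each round following edge-disjoint paths. Our coins of one denomination resemble one such round run backward, although they move only toward the root. We do not use Farley's theorem, and we are not aware of an earlier use of the coin argument for private distances.

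\paragraph{Additional related work}
Our improvement from $\log^{2.5}V$ to $\log^2V$ comes from the tail bound and would apply equally to Sealfon's algorithm. For prefix sums it is already known; see Bairaktari, Dahl and Larsen \cite{BDL26}. They, and Harrison and Leeman \cite{HL26}, show that for fixed $\epsilon\in(0,1)$ any $\epsilon$-differentially private release of $n$ prefix sums has expected maximum error $\Omega(\log^2n)$ on some input. The exponent $2$ is therefore optimal even for path graphs. For recent progress on distances in general graphs see \cite{FLZ26,TE26}, and for stronger reconstruction bounds for spanning trees and matchings see \cite{IPR26}.

\section{The privacy model}

We use the definitions of \cite{Sea16}. A graph $\G=(\V,\E)$ with $V=|\V|\geq 2$ vertices is public, and the input is a function $w:\E\to\RR^+$ giving a nonnegative weight to each edge. We write $w(P)$ for the total weight of the edges of a path $P$, and $d_w(x,y)$ for the least weight of a path from $x$ to $y$.

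\begin{defn}
Weight functions $w,w'$ are \textbf{neighboring} if $\sum_{e\in\E}|w(e)-w'(e)|\leq 1$. An algorithm $\A$ is \textbf{$(\epsilon,\delta)$-differentially private} on $\G$ if
$$\Pr[\A(w)\in S]\leq e^{\epsilon}\Pr[\A(w')\in S]+\delta$$
whenever $w,w'$ are neighboring and $S$ is a measurable set of outputs. The case $\delta=0$ is called $\epsilon$-differential privacy.
\end{defn}

\begin{defn}
An estimate $a$ of the distance from $x$ to $y$ has \textbf{error} $|a-d_w(x,y)|$. A path $P$ from $x$ to $y$ has \textbf{error} $w(P)-d_w(x,y)$.
\end{defn}

Applying a fixed function to the output of $\A$ preserves privacy, as one sees by replacing $S$ with its preimage. We refer to this as post-processing.

\section{Preliminaries}

Let $\Lap(b)$ be the distribution with density $e^{-|x|/b}/(2b)$. We need two standard facts about it, and we include their proofs.

\begin{lemma}[Laplace mechanism \cite{DMNS06}]
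\label{lem:lap}
Suppose that $f$ takes values in $\RR^m$ and that $\|f(w)-f(w')\|_1\leq\Delta$ for all neighboring $w,w'$. Then adding independent $\Lap(\Delta/\epsilon)$ noise to each coordinate of $f(w)$ is $\epsilon$-differentially private.
\end{lemma}

\begin{proof}
The density of the output at $a$ is a constant times $\exp(-\epsilon\|a-f(w)\|_1/\Delta)$. By the triangle inequality, replacing $w$ with $w'$ changes this by a factor of at most $e^\epsilon$.
\end{proof}

\begin{lemma}[Sums of Laplace variables, cf.~\cite{CSS10}]
\label{lem:tail}
Let $X$ be a sum of at most $L$ independent $\Lap(b)$ variables. For every integer $k\geq 1$ and every $t>0$,
$$\Pr\left[\,|X|>tb\sqrt{2k}\,\right]\leq 2^{1+L/k}e^{-t}.$$
\end{lemma}

\begin{proof}
Let $\lambda=1/(b\sqrt{2k})$. Each summand $Y$ has $\EE\,e^{\lambda Y}=(1-\lambda^2b^2)^{-1}=(1-\frac{1}{2k})^{-1}\leq 2^{1/k}$, since $(1-\frac1{2k})^k\geq\frac12$. Hence $\EE\,e^{\lambda X}\leq 2^{L/k}$, and Markov's inequality gives $\Pr[\lambda X>t]\leq 2^{L/k}e^{-t}$. The same holds for $-X$.
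\end{proof}

\section{Computing distances in trees}
\label{sec:dists}

Throughout this section $\T=(\V,\E)$ is a tree and $L=\lceil\log_2V\rceil$. We first estimate the distances from a root, and then deduce the result for all pairs.

\begin{theorem}[Single-source distances]
\label{thm:single}
For every root $v_0\in\V$ and every $\epsilon>0$, Algorithm 1 is $\epsilon$-differentially private on $\T$. For all $w$ and all $\gamma\in(0,1)$, its estimates $\hat d(v)$ of the distances $d_w(v_0,v)$ satisfy the following.
\begin{enumerate}
\item[(a)] For each $v$, with probability at least $1-\gamma$ the error of $\hat d(v)$ is at most $\sqrt2\,L^{1.5}\ln(4/\gamma)/\epsilon$.
\item[(b)] With probability at least $1-\gamma$, all errors are at most $\sqrt2\,L\ln(4V^2/\gamma)/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{mdframed}
\begin{center}
{\bf Algorithm 1: Distances from the root}
\end{center}
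\noindent{\bf Inputs}: Tree $\T=(\V,\E)$, root $v_0$, weights $w:\E\to\RR^+$, and $\epsilon>0$.
\begin{enumerate}
\item Place a coin of value $1$ on every vertex other than $v_0$.
\item Visit these vertices once each, children before parents. At vertex $v$, as long as $v$ holds two coins of equal value, exchange them for one new coin of twice that value. Then move all coins on $v$ to the parent of $v$.
\item For every coin $c$, original or new, let $P_c$ be the path (possibly empty) along which $c$ itself was moved. Let $a_c=w(P_c)+X_c$, where the $X_c$ are independent $\Lap(L/\epsilon)$ variables.
\item Let $\C(v)$ consist of the coin first placed on $v$, the coin it was exchanged for, the coin that one was exchanged for, and so on, with $\C(v_0)=\emptyset$. Release $\hat d(v)=\sum_{c\in\C(v)}a_c$ for all $v\in\V$.
\end{enumerate}
\end{mdframed}

\begin{proof}
The total value of the coins on the tree is always $V-1<2^L$. So every coin has one of the $L$ values $1,2,4,\ldots,2^{L-1}$.

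\emph{Privacy.} The coins that cross a given edge do so together, when no exchange among them is possible. Their values are therefore distinct, and the edge lies on at most $L$ of the paths $P_c$. These paths do not depend on the weights, so for neighboring $w,w'$,
$$\sum_c|w(P_c)-w'(P_c)|\;\leq\;\sum_c\sum_{e\in P_c}|w(e)-w'(e)|\;\leq\;L.$$
By Lemma \ref{lem:lap}, releasing the $a_c$ is $\epsilon$-differentially private, and Step 4 is post-processing.

\emph{Accuracy.} Let $v\neq v_0$. Each coin of $\C(v)$ is worth twice the one before it, so $|\C(v)|\leq L$. The first of these coins starts at $v$, and each later one starts where its predecessor stopped. The last ends at $v_0$, because every other vertex is emptied after its children. Since coins move only toward the root, their paths concatenate to the path from $v$ to $v_0$ (see Figure \ref{fig:coins}). Hence
$$\hat d(v)-d_w(v_0,v)=\sum_{c\in\C(v)}X_c$$
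is a sum of at most $L$ independent $\Lap(L/\epsilon)$ variables. For $v=v_0$ the error is zero.

Lemma \ref{lem:tail} with $k=L$ and $t=\ln(4/\gamma)$ gives (a). With $k=1$ and $t=\ln(4V^2/\gamma)$, it shows that a given vertex violates the bound in (b) with probability at most $2^{L+1}\gamma/(4V^2)\leq\gamma/V$. A union bound over the vertices gives (b).
\end{proof}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[mn/.style={circle,fill=gray!20,minimum size=.65cm,inner sep=0pt}]
\node[mn] (r) at (0,0) {$v_0$};
\node[mn] (a) at (2,0) {};
\node[mn] (b) at (4,0) {$u$};
\node[mn] (d) at (6,0) {};
\node[mn] (f) at (8,0) {};
\node[mn] (g) at (10,0) {$v$};
\node[mn] (c) at (5,-1.6) {};
\node[mn] (e) at (7,-1.6) {};
\draw (r) -- node[below] {\small $4,2,1$} (a);
\draw (a) -- node[below] {\small $4,2$} (b);
\draw (b) -- node[below] {\small $2,1$} (d);
\draw (d) -- node[below] {\small $2$} (f);
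\draw (f) -- node[below] {\small $1$} (g);
\draw (b) -- node[below left] {\small $2$} (c);
\draw (c) -- node[below] {\small $1$} (e);
\draw[->,thick,dashed] (g) to[bend right=45] node[above] {\small value $1$} (f);
\draw[->,thick,dashed] (f) to[bend right=35] node[above] {\small value $2$} (b);
\draw[->,thick,dashed] (b) to[bend right=35] node[above] {\small value $4$} (r);
\end{tikzpicture}
\end{center}
\caption{A run of Algorithm 1 with $V=8$ and $L=3$. Each edge is labeled with the values of the coins that cross it. The arrows follow the three coins of $\C(v)$ when the two coins of value $2$ arriving at $u$ are exchanged together.}
\label{fig:coins}
\end{figure}

The step from one source to all pairs is the same as in \cite{Sea16}.

\begin{theorem}[All-pairs distances]
\label{thm:all}
For every tree $\T$ and every $\epsilon>0$, there is an $\epsilon$-differentially private algorithm that estimates all distances in $\T$ and satisfies the following for all $w$ and all $\gamma\in(0,1)$.
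\begin{enumerate}
\item[(a)] For each pair of vertices, with probability at least $1-\gamma$ the error is at most $6L^{1.5}\ln(12/\gamma)/\epsilon$.
\item[(b)] With probability at least $1-\gamma$, all errors are at most $6L\ln(4V^2/\gamma)/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Algorithm 1 from any fixed root $v_0$. If $z$ is the lowest common ancestor of $x$ and $y$, then $d_w(x,y)=d_w(v_0,x)+d_w(v_0,y)-2d_w(v_0,z)$, so we release $\hat d(x)+\hat d(y)-2\hat d(z)$. This is post-processing, and its error is at most four times the largest of the errors at $x$, $y$ and $z$. As $4\sqrt2<6$, part (a) follows from Theorem \ref{thm:single}(a) applied to these three vertices with $\gamma/3$ in place of $\gamma$. Part (b) follows from Theorem \ref{thm:single}(b).
\end{proof}

Since $L=O(\log V)$ and $\ln(4V^2/\gamma)=O(\log V\cdot\log(2/\gamma))$, Theorems \ref{thm:single} and \ref{thm:all} imply Theorems 4.1 and 4.2 of \cite{Sea16}. The algorithm is also efficient. Each exchange reduces the number of coins on the tree, so there are fewer than $V$ exchanges, and at most $L$ coins cross each edge. Algorithm 1 therefore takes $O(V\log V)$ arithmetic and sampling operations.

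\section{Finding shortest paths: the lower bound}
\label{sec:paths}

We use the graph and the weights from \cite{Sea16}. Let $\G$ have vertices $0,1,\ldots,n$, where $n=V-1$, and for each $i\in\{1,\ldots,n\}$ let two parallel edges $e_i^{(0)},e_i^{(1)}$ join $i-1$ to $i$. We apply a standard device of privacy lower bounds, which is to compare the input with a neighbor from which one secret bit has been erased.

\begin{theorem}
\label{thm:lower}
Let $\A$ be $(\epsilon,\delta)$-differentially private on $\G$ and output a path from $0$ to $n$. Then for some $w:\E\to\{0,1\}$, the expected error of $\A(w)$ is at least
$$(V-1)\cdot\frac{1-2\delta}{2e^{\epsilon}}.$$
\end{theorem}

\begin{proof}
Choose $x\in\{0,1\}^n$ uniformly at random. Let $w_x$ give weight $1$ to the edges $h_i=e_i^{(x_i)}$ and weight $0$ to the others. The distance from $0$ to $n$ is zero, so the error of a path is the number of edges $h_i$ on it.

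Fix $i$, and let $w_x'$ be the neighbor of $w_x$ obtained by lowering the weight of $h_i$ to $0$. The path $\A(w_x')$ uses one of $e_i^{(0)},e_i^{(1)}$ and is independent of $x_i$, so it contains $h_i$ with probability $1/2$. Applying the definition of privacy for each fixed $x$ and averaging over $x$, we get
$$\tfrac12=\Pr[h_i\in\A(w_x')]\leq e^{\epsilon}\Pr[h_i\in\A(w_x)]+\delta.$$
Summing over $i$ shows that the expected error, averaged over $x$, is at least $n(\frac12-\delta)e^{-\epsilon}$. Some $x$ attains at least this average.
\end{proof}

Theorem 5.1 of \cite{Sea16} makes the same assertion with the bound
$$(V-1)\cdot\frac{1-(1+e^{\epsilon})\delta}{1+e^{2\epsilon}}.$$
That assertion has content only when this bound is positive. In that case it follows from Theorem \ref{thm:lower}, because $1-2\delta\geq 1-(1+e^\epsilon)\delta$ and $2e^{\epsilon}\leq 1+e^{2\epsilon}$.

\end{document}
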